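# Event-Triggered Extremum Seeking on Smooth Convex Maps with an Order-Optimal Number of Updates and Dimension-Free Control Effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the order of the number of control updates that extremum seeking needs. The static map has $n\ge2$ inputs, is convex with $L$-Lipschitz gradient, and has a minimizer within distance $R$, where $L$ and $R$ are known. For a sufficiently small and fast dither, the least worst-case number of events with which a deterministic controller reaches the gap $\epsilon LR^2$ is of order $n\ln(1+1/(n\sqrt\epsilon))$. The lower bound holds even if the trigger sees the map in a whole tube around the trajectory. For each $\eta\le1/10$, a controller is constructed that uses $\mathcal O(\eta^{-6})$ times this number of events, and whose control effort, dither excluded, is at most $(1+8\eta)R\sqrt{\frac12\ln(1/(\eta\epsilon))}$ in every dimension. As $\epsilon\to0$ with $n\ge\ln^4(1/\epsilon)$, no deterministic controller with a small dither improves this effort by more than the factor $1+8\eta+o(1)$, even with continuous updates. The guarantees concern the dithered loop itself, not its average.

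## 1 Introduction

Extremum seeking control (ESC) steers the input of an unknown map to its optimizer by adding a periodic dither and demodulating the output. Its stability theory goes back to [2], and multivariable designs are given in [3].

When the actuator is reached through a network, every change of the control signal consumes bandwidth. Event-triggered control (ETC) changes the signal only when a monitored condition requires it. The condition may be static [4], dynamic [5] or checked periodically [6].

Rodrigues, Oliveira, Hsu, Diagne and Krstic [1] combined ESC and ETC for quadratic maps, with a local analysis of an average system. Newton-based [7], discrete-time [8] and co-designed [9] versions followed. Abdelgalil and Poveda [10] obtained semi-global practical stability and a dwell time for strongly convex maps. The small-gain analysis of [11] avoids averaging and gives a local result, with a dwell time that shrinks as the dither frequency grows.

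These results concern stability and the spacing of events. They do not say how many events are necessary, which [1] explores by simulation. Nor do they settle the warning in [1] that saving events may slow convergence and increase control effort.

This paper addresses both questions for smooth convex maps. The starting point is a feature stressed in [1]: under a zero-order hold, the estimate of the optimizer follows a polygonal path. The number of events is the number of its sides, and the control effort is its length. Let
$$\mathcal N(n,\epsilon)=n\ln\Big(1+\frac1{n\sqrt\epsilon}\Big).\tag{1}$$
Our main results are Theorems 1 and 2. For a small and fast dither, Theorem 1 reaches relative accuracy $\epsilon$ with $\mathcal O(\mathcal N)$ events along a path of length $\mathcal O(R\sqrt{\ln(1/\epsilon)})$. Theorem 2 shows that, for $n\ge2$ and a small dither, every deterministic controller needs $\Omega(\mathcal N)$ events. Theorem 3 supplies a benchmark for the length: its leading constant is asymptotically the best possible in high dimension.

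The closest results come from optimization. For point queries, the two extremes of (1), $\epsilon^{-1/2}$ and $n\ln(1/\epsilon)$, are the classical complexities of accelerated and center-of-gravity methods [12,13]. Complexity across all dimensions is studied in [14], and queries that reveal a ball in [15]. Lower bounds for such queries do not cover a trigger, which sees the map along a whole segment at the price of one event. Path lengths of gradient methods are studied in [16], and [17] chases nested convex bodies with movement $\mathcal O(R\sqrt{n\ln n})$. We know of no earlier method that combines the count (1) with a dimension-free length of optimal order.

Several ingredients are borrowed. Gaussian-weighted centroids were used to limit movement in [17]. Proximal cutting-plane models come from bundle methods [19], and the alternation with gradient steps from [13]. The length estimate imitates the energy inequalities of gradient flows [20]. The lower bounds use resisting oracles [12,18], local smoothing [21] and Gluskin's application of Šidák's inequality [22].

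Section 2 states the problem and the design, and Section 3 prepares the analysis. Section 4 proves the guarantees. Sections 5 and 6 contain the lower bounds, Section 7 treats periodic checking, and Section 8 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $Z$ is a standard Gaussian vector. The letters $c$ and $C$, without subscripts, denote positive absolute constants that may change between occurrences.

## 2 Problem Formulation

As in [1], the map is driven through an integrator:
$$y=Q(\theta),\quad \theta=\hat\theta+S,\quad \dot{\hat\theta}=u,\quad \hat\theta(0)=0,\quad \|S\|\le a,\quad \|u\|\le\bar u.\tag{2}$$

**Assumption 1.** The map $Q:\mathbb R^n\to\mathbb R$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $\theta^*$ with $\|\theta^*\|\le R$. The constants $L,R$ are known. The map, $\theta^*$ and $Q^*=Q(\theta^*)$ are unknown.

Given $\epsilon\in(0,1/2)$, the objective is
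$$Q(\hat\theta(t))-Q^*\le\epsilon LR^2.\tag{3}$$
The *control effort* up to time $t$ is $\int_0^t\|u\|$, which is at most $\bar ut$. Outside the theorem statements, units are chosen so that $L=R=\bar u=1$.

**Definition 1 (Local Controller).** A deterministic controller is *$a$-local* if the following holds for every $t$. Whenever a second map agrees with $Q$ within distance $a$ of the path $\hat\theta([0,t])$ generated on $Q$, both maps produce the same input on $[0,t]$. The controller is *event-triggered* if $u$ is constant on intervals $[t_k,t_{k+1})$, with $t_0=0$. The instants $t_k$ are its events.

This covers every causal deterministic feedback from $y$ in (2), whatever its dither, filters, memory and trigger.

### 2.1 Gradient Estimate

We use
$$S(t)=\frac a{\sqrt n}[\sin\omega t,\dots,\sin n\omega t]^T,\quad M=\frac{2n}{a^2}S,\quad \hat G(t)=\frac\omega{2\pi}\int_{t-2\pi/\omega}^tM(s)y(s)\,ds.\tag{4}$$
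The dither starts one period before $t=0$, with $u=0$. Over a period, $M$ has mean zero and $MS^T$ has mean equal to the identity. Expand $y(s)$ to first order around $\hat\theta(t)$. If $\hat\theta(t)$ lies in a fixed bounded set, then, as $a+1/(a\omega)\to0$,
$$|y(t)-Q(\hat\theta(t))|+\|\hat G(t)-\nabla Q(\hat\theta(t))\|=\mathcal O\Big(a+\frac1{a\omega}\Big).\tag{5}$$
For fixed $n$, this is uniform over the admissible maps and inputs. The *measured tangent plane* is
$$\Pi_t(p)=y(t)+\hat G(t)^T(p-\hat\theta(t)).$$

### 2.2 Event-Triggered Control Mechanism

A *model* $m$ is a maximum of finitely many affine functions. Given a center $x$, a gain $h>0$ and a width $\sigma>0$, let $(W,Y)\in\mathbb R^n\times\mathbb R$ have density proportional to
$$\exp\Big(-\frac{\frac12\|p-x\|^2+hq}{\sigma^2}\Big)\mathbf 1\{q\ge m(p)\}.\tag{6}$$
Its centroid is $(w,\zeta)=\mathbb E(W,Y)$, and we write $d=w-x$.

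Fix $\eta\in(0,1/10]$. Let $J$ be the least nonnegative integer with $2^J\ge n\ln(3/(4^J\epsilon))$, and set
$$\mu=\eta^5/250,\qquad \sigma_j^2=\mu\,2^{-(J+j)/2},\quad 0\le j\le J.\tag{7}$$

**Definition 2 (Centroid Triggering Condition).** Start with $h=\eta$ and repeat the following *cycle*, where $x$ is the value of $\hat\theta$ at its start.

1. *Target.* The stage of the cycle is $j=\min\{J,\lfloor\log_4(h/\eta)\rfloor\}$. In the first cycle of a stage, empty the model. In every cycle, add the constant $y(t)-2\eta/h$ to the model, and compute $(w,\zeta)$ with $\sigma=\sigma_j$.
2. *Pursuit.* Hold $u=d/\|d\|$ until $\hat\theta=x+d/2$ or
$$\Pi_t(w)\ge\zeta.\tag{8}$$
Let $x+\xi d$ be the point reached. If $d=0$, set $\xi=0$ when (8) holds and $\xi=1/2$ otherwise.
3. *Descent.* Add $\Pi_t$ to the model, set $g=\hat G(t)$, and hold $u=-g/\|g\|$ for the time $\eta\|g\|$.
4. *Gain update.* Replace $h$ by $(1+\rho)h$, where
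$$\rho=\eta\xi+\eta^2/h\le0.15.\tag{9}$$
If now $h\ge2\eta/\epsilon$, hold $u=0$ forever.

Phases of zero duration are skipped. The gain grows by at least $\eta^2$ per cycle, so there are at most $2/(\eta\epsilon)$ cycles and Zeno behavior is impossible. Adding a constant to $Q$ does not change $u$, so the analysis takes $Q^*=0$.

## 3 Closed-Loop System and Triggering Conditions

### 3.1 Ideal Runs

**Definition 3 (Ideal Run).** An *ideal run* is a finite sequence of cycles in which $y$ and $\hat G$ are replaced by $Q(\hat\theta)$ and $\nabla Q(\hat\theta)$, and the switching rules are relaxed as follows.

- At every fraction smaller than $\xi$ of a pursuit, $\Pi_t(w)\le\zeta$. At its end, $\xi=1/2$ or (8) holds.
- Stages are nondecreasing. A cycle of stage $j$ starts with $h\ge\eta4^j$, and also with $h\le\eta4^{j+1}$ if $j<J$.
- Every cycle starts with $h\le2\eta/\epsilon$, and the last ends with $h\ge2\eta/\epsilon$.

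Part D of the proof of Theorem 1 shows that limits of true closed-loop solutions are ideal runs.

### 3.2 Estimates for the Centroid

Events will be counted with the potential
$$F(x)=-\sigma^2\ln\mathbb E\exp\big(-h\,m(x+\sigma Z)/\sigma^2\big).\tag{10}$$

**Lemma 1.** Let $g_i$ be the slopes of the affine functions in $m$, and let $\Gamma=h^2\sum_i\|g_i\|^2$. For all $\alpha,p\in\mathbb R^n$ and $\lambda\ge1$,
$$\mathbb E\exp\big(\alpha^T(W-w)/\sigma^2\big)\le\exp\big(\|\alpha\|^2/(2\sigma^2)\big),\tag{11}$$
$$F(p+\alpha)\le h\,m(p)+\tfrac12\|\alpha\|^2+2(\sigma^4\Gamma/\lambda^2)^{1/3}+n\sigma^2\ln\lambda.\tag{12}$$
Moreover, if $E\ge\sigma^2+\min\{n\sigma^2,\,2(\sigma^4\Gamma)^{1/3}\}$, then
$$h\,m(p)\ge h\zeta+d^T(w-p)-E.\tag{13}$$

*Proof:* By Theorem A.1, $F$ is convex, and differentiation gives $\nabla F(x)=-d$. The left side of (11) equals
$$\exp\big([\tfrac12\|\alpha\|^2-\alpha^Td+F(x)-F(x+\alpha)]/\sigma^2\big),$$
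so (11) follows.

For $t>0$, let $\mathcal K=\{z:h|g_i^Tz|\le t\text{ for all }i\}$. On $p+\mathcal K$ we have $hm\le hm(p)+t$. Symmetry of $\mathcal K$, a change of scale and Theorem A.3 give, respectively,
$$\mathbb P(\alpha+\sigma Z\in\mathcal K)\ge e^{-\|\alpha\|^2/(2\sigma^2)}\,\mathbb P(\sigma Z\in\mathcal K),$$
$$\mathbb P(\sigma Z\in\mathcal K)\ge\lambda^{-n}\,\mathbb P(\sigma Z\in\lambda\mathcal K)\ge\lambda^{-n}e^{-\sigma^2\Gamma/(\lambda t)^2}.$$
Taking $t^3=\sigma^4\Gamma/\lambda^2$, or $t\to0$ if $\Gamma=0$, proves (12).

For (13), note that $h\zeta=h\mathbb Em(W)+\sigma^2$. Integration by parts gives $\mathbb E[(W-x+h\nabla m(W))^T(W-p)]=n\sigma^2$. By convexity of $m$,
$$h\mathbb Em(W)-hm(p)\le n\sigma^2-\mathbb E[(W-x)^T(W-p)]\le n\sigma^2-d^T(w-p).$$
This is the first alternative in the minimum.

For the second, $F(x)-h\mathbb Em(W)$ is $\sigma^2$ times the relative entropy of the law of $W$ with respect to that of $x+\sigma Z$. It is therefore at least $\frac12\|d\|^2$. Convexity of $F$ gives
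$$F(p-d)\ge h\mathbb Em(W)+\tfrac12\|d\|^2+d^T(w-p).$$
Compare this with (12) for $\alpha=-d$ and $\lambda=1$. $\square$

The first alternative will give the count $n\ln(1/\epsilon)$. The second does not involve $n$ and will give $\epsilon^{-1/2}$.

**Lemma 2.** Replace $(x,h,m)$ by $(x+s,(1+\rho)h,m^+)$, with $\rho\ge0$ and $m^+\ge m$. Let $F$ and $F^+$ be the potentials at the old and new data, and let $P=\mathbb P(Y\ge m^+(W))$. With $E$ as in Lemma 1,
$$F^+-F\ge\frac{\sigma^2}2\ln\frac1P-\|s+\rho d\|^2-s^Td+\rho h\zeta-2\rho E.\tag{14}$$

*Proof:* From (6) and (10),
$$e^{-(F^+-F)/\sigma^2}=(1+\rho)\,\mathbb E\big[\mathbf 1\{Y\ge m^+(W)\}e^{-X/\sigma^2}\big],$$
where $X=-s^T(W-x)+\frac12\|s\|^2+\rho hY$. Since $Y\ge m(W)$, inequality (13) at $p=W$ gives
$$X\ge-(s+\rho d)^T(W-w)-s^Td+\rho(h\zeta-E).$$
Apply the Cauchy–Schwarz inequality, then (11) with $\alpha=2(s+\rho d)$, and use $\sigma^2\ln(1+\rho)\le\rho E$. $\square$

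## 4 Centroid Event-Triggering in Extremum Seeking

**Theorem 1.** Let $n\ge1$, $\epsilon\in(0,1/2)$ and $\eta\in(0,1/10]$. There exists $\delta^*(n,\epsilon,\eta)>0$ with the following property. Suppose that $a/R+\bar u/(a\omega)\le\delta^*$ and that $Q$ satisfies Assumption 1. Then the loop (2), (4) under Definition 2 stops at a time $T$, and for all $t\ge T$ both (3) and $y(t)-Q^*\le\epsilon LR^2$ hold. The total number $N$ of events and the total effort satisfy
$$N\le C\eta^{-6}\,\mathcal N(n,\epsilon),\tag{15}$$
$$\int_0^\infty\|u\|\,dt=\bar uT\le(1+8\eta)\,R\sqrt{\tfrac12\ln\tfrac1{\eta\epsilon}}.\tag{16}$$

*Proof:* Parts A–C treat an ideal run. Part D passes to the dithered loop.

*A. Convergence*

Put $\Lambda=\ln(3/(4^J\epsilon))$, so that $n\Lambda\le2^J$. If stage $J$ occurs, then $\Lambda\ge\ln(3/2)$. The gain grows by a factor of at most $4.6$ in a stage $j<J$, and at most $e^\Lambda$ in stage $J$. Since $\rho\le1.1\ln(1+\rho)$,
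$$\sum_{\text{stage }j}\rho\le2\quad(j<J),\qquad \sum_{\text{stage }J}\rho\le2\Lambda.\tag{17}$$
Assign to each cycle the number
$$E=5(2^j\sigma_j^2)^{2/3}\le\tfrac{\eta^3}{16}2^{-(J-j)/3}\quad(j<J),\qquad E=(n+1)\sigma_J^2\le\tfrac{2\mu}\Lambda\quad(j=J).$$
From (17) and $\eta\xi\le\rho$,
$$E\le\eta,\qquad\sum_{\text{all cycles}}\xi E\le\eta^2.\tag{18}$$

Parametrize the path by a clock $\tau$ that starts at $1$ and advances by $\xi h$ in a pursuit and by $\eta$ in a descent. Here $h$ is the gain at the start of the current cycle, and a prime denotes $d/d\tau$. Then $\hat\theta'=d/h$ in a pursuit and $\hat\theta'=-g$ in a descent. Also, $\eta\tau=h$ at the start of a cycle, and $h\le\eta\tau\le1.15h$ throughout it.

Let $\Delta=Q(\hat\theta)$, $r=\|\hat\theta-\theta^*\|$ and $V=\Delta+\upsilon$. The auxiliary variable $\upsilon$ satisfies $\upsilon'=-2E/h^2$ in pursuits and $\upsilon'=0$ in descents, and its final value is $\eta\epsilon$. By (18), $-\int\tau\upsilon'\,d\tau\le2.3\eta$. Define $D(\tau)=-\int_1^\tau\eta sV'(s)\,ds$. We prove by induction on the cycles that
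$$V'\le-(1-\eta)\|\hat\theta'\|^2,\qquad D+\eta\tau\Delta\le1.5\eta.\tag{19}$$

Initially $\Delta\le1/2$. Suppose (19) holds up to the start of a cycle of stage $j$. The constants added in step 1 are then negative, so $m\le Q$. Each completed descent contributes at least $(1-\eta)\eta h\|g\|^2$ to $D$. Hence the slopes in the current model satisfy
$$\sum_i\|g_i\|^2\le2/(\eta4^j).\tag{20}$$
For $j<J$, this gives $\Gamma\le8\cdot4^j$. In every stage, therefore, (13) holds with the assigned $E$.

At a fraction $\chi<\xi$ of the pursuit, $w-\hat\theta=(1-\chi)h\hat\theta'$. The condition $\Pi_t(w)\le\zeta$ reads
$$\Delta+(1-\chi)h\Delta'\le\zeta.\tag{21}$$
Combining (13), (21) and $m\le Q$, we obtain, for every $p$,
$$\Delta-Q(p)+(\hat\theta-p)^T\hat\theta'+(1-\chi)h\big(\Delta'+\|\hat\theta'\|^2\big)\le E/h.$$
Since $\chi\le1/2$, the choice $p=\hat\theta$ gives $V'\le-\|\hat\theta'\|^2$. Since $\Delta'\ge V'$, the choice $p=\theta^*$ gives
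$$\Delta+(r^2/2)'\le E/h-hV'.$$

In the descent, $\hat\theta=z-sg$ with $g=\nabla Q(z)$ and $0\le s\le\eta$. Smoothness gives $V'\le-(1-\eta)\|g\|^2$ and $\Delta\le Q(z)-(s-s^2/2)\|g\|^2$. Convexity gives $(r^2/2)'\le-Q(z)+s\|g\|^2$. As $h\ge\eta$,
$$\Delta+(r^2/2)'\le\eta^2\|g\|^2/2\le-hV'.$$

Integrate these two bounds from the start of the run and use (18):
$$\int_1^\tau\Delta\le\tfrac12+\eta^2+D.\tag{22}$$
Integration by parts in the definition of $D$ now yields
$$D+\eta\tau\Delta\le\frac\eta2+\eta\int_1^\tau\Delta+2.3\eta^2\le1.24\eta+\eta D.$$
This closes the induction. At the end of the run, $\tau\ge2/\epsilon$, so $\Delta\le3\epsilon/4$.

*B. Control Effort*

The final value of $\tau$ is at most $2.3/\epsilon$. Integration by parts gives $\int\upsilon\,d\tau\le4.6\eta$, so (19) and (22) imply $\int V\,d\tau\le\frac12+6.2\eta$. Initially $V\le\frac12+3.3\eta<1$, and finally $V\ge\eta\epsilon$. By (19) and the Cauchy–Schwarz inequality,
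$$\Big(\int\|\hat\theta'\|\,d\tau\Big)^2\le\frac1{1-\eta}\int V\,d\tau\int\frac{-V'}V\,d\tau\le\frac{1+12.4\eta}{2(1-\eta)}\ln\frac1{\eta\epsilon}.$$
This gives (16) with strict inequality.

*C. Number of Events*

Let $D_k$ be the contribution of cycle $k$ to $D$. From (19) and (21),
$$\xi\|d\|^2+\eta h\|g\|^2\le2D_k,\qquad-\xi h\zeta\le D_k.$$
The constant added in step 1 ensures $h\zeta\ge-2\eta$. Then (13) at $p=x$ gives $\|d\|^2\le5\eta$.

Apply Lemma 2 with $s=\xi d-\eta g$, and write $\gamma=\eta^2/h$, so that $\rho=\eta\xi+\gamma$. The terms subtracted in (14) satisfy
$$\begin{aligned}
\|s+\rho d\|^2&\le C(\xi+\gamma)\|d\|^2+2\eta h\|g\|^2,\\
s^Td&\le\xi\|d\|^2+\eta h\|g\|^2+\eta\|d\|^2/h\le2D_k+5\gamma,\\
-\rho h\zeta+2\rho E&\le D_k+\xi E+\gamma.
\end{aligned}$$
If the pursuit ends with (8), the half-space below the new plane contains the centroid. Theorem A.2 then gives $P\le1-1/e$, so $\frac12\ln(1/P)>1/5$. Consequently,
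$$F^+-F\ge\tfrac15\sigma_j^2\,\mathbf 1\{(8)\text{ holds}\}-C(D_k+\xi E+\gamma).\tag{23}$$
Adding the next constant to the model can only increase $F$.

At the start of a stage, $F\ge-2\eta$. We claim that $F\le1$ at its end, before the model is emptied. Use (12) with $\alpha=0$ at the current center, where $hm\le1.5\eta$.

- For $j<J$, take $\lambda=1$ and use $\Gamma\le8\cdot4^j$.
- For $j=J$, (20) gives $\Gamma\le4^Je^{2\Lambda}$. With $\lambda=e^\Lambda$, the last two terms in (12) sum to at most $2\mu^{2/3}+\mu$.

Let $N_j$ be the number of cycles of stage $j$. By (17), at most $\sigma_j^{-2}$ of them have $\xi=1/2$. Summing (23) and using (18) and (19), we get
$$N_j\sigma_j^2\le C\Big(1+\sum_{\text{stage }j}\gamma\Big).$$

For $j<J$, the last sum is at most $2$. Hence (7) gives $\sum_{j<J}N_j\le C2^J/\mu$.

The $i$th cycle of stage $J$ has $h\ge\eta4^J+(i-1)\eta^2\ge\eta^2(2^J+i)$. With $X=2^{-J}N_J$, it follows that $\mu X\le C(1+\ln(1+X))$. Thus $X\le C\mu^{-1}\ln(1/\mu)\le C\eta^{-6}$.

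Each cycle has at most two events, and stopping adds one. To prove (15), it remains to show that $2^J\le4\mathcal N$. This is clear for $J=0$. Otherwise, minimality of $J$ shows that $b=2^{J-1}/(2n)$ satisfies
$$e^b-1\le be^b<\frac{\sqrt3}{2n\sqrt\epsilon}.$$
Hence $2^J=4nb\le4\mathcal N$.

*D. The Dithered Loop*

Suppose no $\delta^*$ exists. Then the conclusion fails along a sequence $(a_i,\omega_i,Q_i)$ with $a_i+1/(a_i\omega_i)\to0$ and $Q_i^*=0$. By the Arzelà–Ascoli theorem, we may assume that $Q_i$ and $\nabla Q_i$ converge locally uniformly to an admissible map and its gradient.

There are at most $2/(\eta\epsilon)$ cycles. We may therefore also assume that their number, their stages and the rule that ends each pursuit do not depend on $i$.

Proceed through the cycles, passing to subsequences. If the center, the gain and the coefficients of the model converge, then so does the centroid, by dominated convergence. The fractions $\xi\in[0,1/2]$ converge along a subsequence. The pursuit stays in a bounded set, so (5) shows that the measured planes converge to true tangent planes. The data of the next cycle then converge as well.

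The conditions of Definition 3 are closed, so the limit is an ideal run with the same number of cycles. By Parts A–C, it satisfies (15), satisfies (16) strictly, and ends with $\Delta\le3\epsilon/4$. Lengths and final points converge, and $a_i\to0$. The conclusion thus holds for large $i$, a contradiction. $\square$

**Remark 1.** If $Q$ is also $(L/\kappa)$-strongly convex, as a positive definite quadratic map is, the choice $\epsilon=r^2/(2\kappa R^2)$ with $r<R$ gives $\|\theta(t)-\theta^*\|\le r+a$ for $t\ge T$.

## 5 A Lower Bound on the Number of Events

For $n=1$, two events suffice: move downhill and stop where the slope vanishes. From two inputs on, continuous monitoring cannot improve on (1) by more than a constant factor.

**Theorem 2.** Let $n\ge2$, $\epsilon\in(0,1/2)$ and $a\le\epsilon^{3/4}R$. For every deterministic $a$-local event-triggered controller, there is a map satisfying Assumption 1 on which (3) is not reached with fewer than $c\,\mathcal N(n,\epsilon)$ events.

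*Proof:* Fix an integer $I\ge1$, and put $\beta=10^{-5}$ and $p=\max\{1,\lfloor n/10^4\rfloor\}$. We work in the coordinates $x=3\sqrt n\,\theta$.

Each event announces a line, possibly reduced to a point, on which the estimate stays until the next event. Put the point $\{0\}$ at the head of this list. Group its first $pI$ members into rounds, and call them $\mathcal L_{i,j}$, with $0\le i<I$ and $1\le j\le p$.

After $\mathcal L_{i,j}$ is announced, we choose a unit vector $v_{i,j}$. At the end of round $i$, we choose a vector $z_i$ and set $c_{i+1}=c_i+\beta^iz_i$, with $c_0=0$. The requirements are:

- **(a)** $v_{i,j}^T(x-c_i)$ is nonpositive on $\mathcal L_{i,j}$ and zero on $\mathcal L_{i,j'}$ for $j'<j$.
- **(b)** $|v_{i,j}^T(x-c_i)|\le100\cdot2^{i-l}\|x-c_i\|/\sqrt n$ on all lines of rounds $l<i$.
- **(c)** $\|z_i\|\le2\sqrt n$, $v_{i,j}^Tz_i\ge1$ and $|v_{l,j}^Tz_i|\le2^{i-l}$, for all $j$ and all $l<i$.

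*A. Choice of the Vectors*

If $n<10^4$, then $p=1$. Take $v_{i,1}$ orthogonal to the direction of the line, with the sign required by (a), and set $z_i=v_{i,1}$. Conditions (b) and (c) are immediate.

Now let $n\ge10^4$ and $q=\lceil n/4\rceil$. We first find $q$ orthonormal vectors that each satisfy (a) and (b).

Having found fewer than $q$, consider the subspace orthogonal to them and to the sets $\mathcal L_{i,j'}-c_i$ with $j'\le j$. Its dimension is at least $n/2$. Let $Z$ be standard Gaussian in it.

For each line $\mathcal L$ of a round $l<i$, take an orthonormal basis of the span of $\mathcal L-c_i$. It has at most two vectors $e$, and we require $|e^TZ|\le2^{i-l}$ for each. By Theorem A.3, all these constraints hold with probability at least $e^{-p}$. On the other hand, $\mathbb P(\|Z\|\le\sqrt n/2)\le e^{-n/32}<e^{-p}$. Some outcome therefore satisfies the constraints and has norm above $\sqrt n/2$. Its normalization is the next vector.

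To select $v_{i,j}$ among these $q$ vectors, maintain a set $A$ of candidates for $z_i$. At the start of the round, $A$ is defined by the first and third conditions in (c). By Theorem A.3, its standard Gaussian measure is at least $e^{-p}-e^{-n/2}\ge e^{-p}/2$. Each selection will retain at least $1/20$ of the measure, which therefore stays above $e^{-5p}\ge e^{-n/2000}$.

For a standard Gaussian $z\in\mathbb R^n$, the $q$ events $v^Tz\ge1$ are independent, each with probability above $0.158$. By Hoeffding's inequality, fewer than $q/10$ of them occur with probability at most $e^{-n/600}$. This is less than half the measure of $A$. By averaging, one of the vectors satisfies $v^Tz\ge1$ on at least $1/20$ of $A$. Take it as $v_{i,j}$ and shrink $A$ accordingly. At the end of the round, take any $z_i\in A$.

*B. Later Pieces Are Invisible*

With $\alpha_j=\frac12-\frac j{4p}$, define the pieces
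$$\psi_i(x)=\beta^i\Big(\frac{\|x-c_i\|}{\sqrt n}-3\beta^i\Big),\qquad\phi_{i,j}(x)=\beta^i\big(\alpha_j\beta^i-v_{i,j}^T(x-c_i)\big).$$
Let $f$ be the maximum of zero and all pieces. It is convex and 1-Lipschitz. By (c),
$$\|c_i-c_l\|\le3\sqrt n\,\beta^l\quad(i\ge l),\qquad v_{l,j}^T(c_I-c_l)\ge\beta^l/2.$$
Hence $f(c_I)=0$ and $\|c_I\|\le3\sqrt n$.

Let $x\in\mathcal L_{l,j}$ and $s=\|x-c_l\|/\sqrt n+3\beta^l$. By (a),
$$\max\{\phi_{l,j}(x),\psi_l(x)\}\ge\beta^l\max\{\beta^l/4,\ s-6\beta^l\}\ge\beta^ls/25.$$
For $i>l$ we have $\|x-c_i\|\le\sqrt n\,s$. By (b), every piece of round $i$ is at most $101(2\beta)^{i-l}\beta^ls\le\beta^ls/50$ at $x$. For $j'>j$, condition (a) gives $\phi_{l,j'}(x)\le\phi_{l,j}(x)-\beta^{2l}/(4p)$.

Thus every later piece is below $\max\{\phi_{l,j},\psi_l\}$ at $x$ by at least $\beta^{2l}/(20p)$. All these functions are $\beta^l$-Lipschitz. Within distance $\beta^I/(40n)$ of $\mathcal L_{l,j}$, the later pieces therefore do not affect $f$, and $f\ge\beta^{2I}/8$.

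*C. The Closed Loop*

Put $\varrho=\beta^I/(240n^{3/2})$. Let $Q$ be the Moreau envelope (see the Appendix) of the $\varrho$-Lipschitz function $\theta\mapsto\varrho f(3\sqrt n\,\theta)/(3\sqrt n)$. It satisfies Assumption 1 with $Q^*=0$. Suppose that
$$5760\,n^2\epsilon<\beta^{3I}.\tag{24}$$
Then $a\le\epsilon^{3/4}\le\varrho$.

Generate the lines as follows. After each $v_{i,j}$ is chosen, run the controller until its next event on the map built in the same way from the pieces chosen so far. If no further event occurs, repeat the last line.

By Part B, later pieces do not change the map within distance $a$ of earlier lines. By locality, the controller announces the same lines on the final map. On all of them, $Q\ge\beta^{3I}/(5760n^2)>\epsilon$. At least $pI$ events are therefore needed.

Finally, let $\chi=\epsilon^{-1/2}$ and $B=10^{10}$. Condition (24) holds if $nB^I\le\chi$, and $\mathcal N\le\chi$ always holds.

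- If $\chi\ge Bn$, take $I=\lfloor\log_B(\chi/n)\rfloor$. Then $pI\ge c\mathcal N$.
- If $2B\le\chi<Bn$, apply the construction with $I=1$ to the first $\lfloor\chi/B\rfloor$ coordinates, with a map that ignores the others. This forces $c\chi$ events.
- If $\chi<2B$, it suffices that $Q(\theta)=\frac12(\theta_1-1)^2$ requires one event. $\square$

## 6 A Benchmark for the Control Effort

**Theorem 3.** Let $\epsilon\to0$, with $n\ge\ln^4(1/\epsilon)$ and $a\le\epsilon^{3/4}R$. For every deterministic $a$-local controller, event-triggered or not, there is a map satisfying Assumption 1 on which (3) is not reached with effort less than
$$(1-o(1))\,R\sqrt{\tfrac12\ln\tfrac1\epsilon}.$$

*Proof:* Put $\Lambda=\ln(1/\epsilon)$, $K=\lceil\Lambda\ln\Lambda\rceil$, $b=K^{-1/2}$ and $\delta=\Lambda^{-5/4}$. Define $\vartheta$ by $\vartheta^{K+1}=2\epsilon/(b\delta)$, so that $1-\vartheta\sim\Lambda/K$. For small $\epsilon$, we have $a\le\delta/2$.

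For distinct indices $i_1,\dots,i_K$, set $\phi_j(\theta)=\frac\delta2\vartheta^j(b-\theta_{i_j})$. The Moreau envelope $Q_k$ of $\max\{0,\phi_1,\dots,\phi_k\}$ satisfies Assumption 1. The sets
$$\mathcal C_k=\{\theta:\ b-\theta_{i_j}\le b\vartheta^{k+1-j}+3\delta\ \text{ for all }j\le k\}$$
are nested and exclude the origin. The interior of $\mathcal C_K$ contains $\{Q_K\le\epsilon\}$.

Call coordinate $i$ *quiet* while $|\hat\theta_i|$ has never exceeded $\delta$. Minkowski's inequality gives $\sum_i(\int|u_i|)^2\le(\int\|u\|)^2$. While the effort is at most $\sqrt\Lambda$, at least $n-\Lambda^{7/2}\ge2K$ coordinates are therefore quiet.

Let $T_0=0$. At time $T_{k-1}$, choose an unused quiet index $i_k$. Let $T_k$ be the first entry time into $\mathcal C_k$ of the trajectory on $Q_k$.

At each time up to $T_k$, some $j\le k$ satisfies $b-\hat\theta_{i_j}\ge b\vartheta^{k+1-j}+3\delta$. Within distance $\delta$ of $\hat\theta$, the piece $\phi_j$ is then at least $\frac\delta2\vartheta^{k+1}(b+2\delta)$. It dominates every later piece built on a quiet coordinate. The trajectories on $Q_k$ and $Q_K$ thus agree up to $T_k$.

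If the effort reaches $\sqrt\Lambda$ before $T_k$, or if $T_k=\infty$, choose the remaining indices among the coordinates that are quiet until then. The theorem follows in that case.

Otherwise, let $r_k(\theta)$ be the norm of the vector $((b-\theta_{i_j})_+)_{j\le k}$, which is 1-Lipschitz in $\theta$. Put $s_k=r_k(\hat\theta(T_k))$ and $\bar s=b\vartheta/\sqrt{1-\vartheta^2}$. Then
$$s_k\le\bar s+3\delta\sqrt K,\qquad r_{k+1}(\hat\theta(T_k))\ge\sqrt{s_k^2+b^2}-\delta.$$
The effort on $[T_k,T_{k+1}]$ is at least $\sqrt{s_k^2+b^2}-\delta-s_{k+1}$. The function $\sqrt{s^2+b^2}-s$ is decreasing and 1-Lipschitz for $s\ge0$. Summing over $k$, the effort up to $T_K$ is at least
$$K\big(\sqrt{\bar s^2+b^2}-\bar s\big)-4\delta K^{3/2}-s_K=\sqrt{K\,\frac{1-\vartheta}{1+\vartheta}}-o(\sqrt\Lambda)=(1-o(1))\sqrt{\Lambda/2}.\qquad\square$$

Dividing by $\bar u$ gives the corresponding lower bound on the settling time.

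## 7 Periodic Event-Triggered Extremum Seeking

In the spirit of [6], condition (8) need not be monitored continuously.

**Corollary 1.** Suppose (8) is tested only at the start of each pursuit and every $t_s$ seconds afterwards, with all other timers unchanged. Theorem 1 remains valid, with a possibly smaller $\delta^*$, provided that $a/R+\bar u/(a\omega)+\bar ut_s/R\le\delta^*$.

*Proof:* In Part D, the tested points become dense in each pursuit as $t_s\to0$. The limit is again an ideal run. $\square$

## 8 Conclusion

For smooth convex maps with $n\ge2$ inputs and a sufficiently small and fast dither, deterministic extremum seeking needs $\Theta(n\ln(1+1/(n\sqrt\epsilon)))$ control updates in the worst case. As $\epsilon\to0$ with $n\ge\ln^4(1/\epsilon)$, this order is compatible with a control effort and a settling time arbitrarily close in ratio to the best attainable with continuous updates.

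The results have limits. The constants are large, the threshold $\delta^*$ is not explicit, and the centroid is assumed to be computed instantaneously. The lower bounds concern the whole class of Assumption 1, not its quadratic members. Optimality of the effort in lower dimension is not claimed, and randomized controllers and dynamic plants are not treated.

## Appendix: Quoted Results

**Theorem A.1** (Prékopa [23]). Marginals of log-concave functions are log-concave. In particular, so are convolutions of log-concave functions.

**Theorem A.2** (Grünbaum's inequality, in the form of [24]). For a log-concave probability density on a Euclidean space, every closed half-space containing the centroid has probability at least $1/e$.

**Theorem A.3** (Šidák [25]). For vectors $e_i$ and numbers $s_i>0$,
$$\mathbb P\big(|e_i^TZ|\le s_i\text{ for all }i\big)\ge\prod_i\mathbb P(|e_i^TZ|\le s_i)\ge\exp\Big(-\sum_i\frac{\|e_i\|^2}{s_i^2}\Big).$$
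The first inequality is Šidák's. The second follows from $\mathbb P(|Z_1|\le s)\ge1-e^{-s^2/2}$ and $\ln t\,\ln(1-t)\le(\ln2)^2<1/2$ on $(0,1)$.

**Moreau envelope** (see, e.g., [20,21]). Let $f$ be convex and $\varrho$-Lipschitz. Then $Q(\theta)=\min_z\{f(z)+\frac12\|z-\theta\|^2\}$ is convex, has a 1-Lipschitz gradient, and has the same minimizers and minimum as $f$. The minimum over $z$ is attained within distance $\varrho$ of $\theta$.
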